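# A Smoothness Threshold for Lattice Sampling in Active Interpolation with Accurate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Keren and Werman attached a variance to a regularized surface and asked which sample points make its integral smallest. This paper determines when a lattice is a good answer, for smoothness of integer order $m>d/2$ in dimension $d\ge2$, in the limit of many accurate samples. The answer changes at $m=d$. If $m<d$, some lattice comes within a factor $d/(d-m)$ of the smallest possible variance, and if $m=d$, within $3d+2$. If $m>d$, every lattice loses a factor of at least $c\kappa^{m-d}$, where $c>0$ and $\kappa>1$ are absolute constants. In the plane no lattice, not even the hexagonal one, is optimal once $m\ge75$. Unions of $N$ translates of a lattice lose an exponential factor once $2m/d$ exceeds $N+1$ by a fixed margin, and this threshold is sharp for $N=1,2$.

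## 1 Introduction

Given values $y_i$ at sample points $X=\{x_i\}_{i=1}^l$ in the cube $\Omega=[0,1]^d$, regularization minimizes $M(f)=\sum_i[f(x_i)-y_i]^2+\lambda S_\Omega(f)$. We take

$$S_D(f)=(2\pi R)^{-2m}\int_D\sum_{|\alpha|=m}\frac{m!}{\alpha!}(\partial^\alpha f)^2 ,$$

where $m>d/2$ is an integer and $R$ is the radius of a ball of volume one. The constant in front is only a normalization. The case $m=d=2$ is the thin plate.

Keren and Werman [12] gave each surface a probability proportional to $e^{-M(f)}$ and expressed the variance of $f(x)$ as a supremum. After multiplication by $2\lambda$ their expression is

$$V_x=\sup_{f\in H^m(\Omega)}\frac{f(x)^2}{\lambda^{-1}\sum_i f(x_i)^2+S_\Omega(f)} .\tag{1}$$

For $\lambda=0$ the supremum is over functions vanishing on $X$. Their problem of *active interpolation* is to minimize the *total variance* $T(X)=\int_\Omega V_x\,dx$. They solved it numerically for $m=2$ and at most four points.

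When there are many points, a common recommendation is a regular pattern: the hexagonal lattice in the plane [25], or a good packing or covering lattice in higher dimensions [11, 13]. Every lattice attains the optimal order of decay of $T$, so the comparison concerns the leading constant. Two questions are studied here:

1) Is the best lattice nearly as good as the best arrangement of points?

2) If it is not, can the loss be repaired by interleaving a few copies of a lattice?

Put $a=2m/d$. Throughout, $l\to\infty$ and the data are *accurate*, meaning that $\lambda=\lambda_l\ge0$ satisfies

$$\lambda\, l^{a-1}\to0 .\tag{2}$$

Exact interpolation is included. The least total variance is then asymptotic to $v_{\rm opt}\,l^{1-a}$, and that of a lattice $\Lambda$ to $v(\Lambda)\,l^{1-a}$. Define the *loss*

$$\rho(d,m)=\inf_\Lambda v(\Lambda)/v_{\rm opt}.$$

The main result, Theorem 4.2, is that for all $d\ge2$,

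$$\rho\le\frac d{d-m}\quad(m<d),\qquad \rho\le3d+2\quad(m=d),\qquad c\kappa^{m-d}\le\rho\le 2d\,4^{m-d}\quad(m>d),$$

with absolute constants $c>0$ and $\kappa>1$. To reach a given variance, a lattice needs $\rho^{1/(a-1)}$ times as many samples as the best arrangement. So as $d$ grows with $m/d$ fixed, the extra cost stays bounded if $m/d<1$ and is exponential in $d$ if $m/d>1$.

Background on minimizing the total variance is in [16, 20, 21]. The error of a lattice was computed by Petersen and Middleton [18]. The closest work is that of Künsch, Agrell and Hamprecht [13]. They compare lattices with one another and find that, for dense sampling of very smooth fields, the dual of the densest packing is best. For band-limited functions, non-lattice sets are known to approach Landau's density [14, 15]; Theorem 5.1 is a counterpart of this fact. For mixed smoothness, rank-one lattices do not even attain the optimal order [7]. Our random lattice estimates follow the random coding and expurgation arguments of Poltyrev [19], and $m=d$ plays the part of his critical rate.

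What is new is the threshold, and the lower bound for all lattices that establishes it. Its source is Theorem 4.1, which shows that for $m>d$ the variance of every lattice is comparable to an Epstein zeta function.

Section 2 estimates the optimal variance, and Section 3 computes the variance of a periodic pattern. Both adapt known methods. The threshold is proved in Section 4. Section 5 treats a fixed dimension, in particular the plane. Section 6 addresses the second question, and Section 7 states what remains open. The letters $c,C$ denote positive constants, absolute unless a dependence is indicated.

## 2 The Case of Arbitrary Sample Points

For $\xi\in\mathbb R^d$ let

$$u(\xi)=(|\xi|/R)^d,\qquad g(\xi)=u(\xi)^{-a}.$$

We write $u(r)$ and $g(r)$ for the values at $|\xi|=r$. Since $u(r)$ is the volume of a ball of radius $r$, the map $u$ carries Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $(0,\infty)$. With $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$ we have $S_{\mathbb R^d}(f)=\int|\hat f|^2/g$.

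Let $T_l$ be the infimum of $T(X)$ over all choices of $l$ points. The lower bound below is the rank argument of [16]. The upper bound uses volume sampling [2, 9].

**Lemma 1** *Under (2),*

$$\frac1{a-1}\le\liminf l^{a-1}T_l\le\limsup l^{a-1}T_l\le b(a):=\Big(\frac{\pi/a}{\sin(\pi/a)}\Big)^a .$$

*Proof.* Add $\int_\Omega f^2$ to the denominator in (1), and call the resulting quantities $V_x^+$ and $T^+$. Integration over $x$ shows that $\int f^2$ is at most $T^+$ times the new denominator. Hence $T^+\le T$, and $T\le T^+/(1-T^+)$ when $T^+<1$. It therefore suffices to treat $T^+$.

Let $K$ be the reproducing kernel of $S_\Omega(f)+\int f^2$, and let $\mu_1\ge\mu_2\ge\dots$ be its eigenvalues on $L_2(\Omega)$. Weyl's law [3] states that $\mu_j\sim j^{-a}$. With $K_X=(K(x_i,x_j))$ and $k_x=(K(x_i,x))$,

$$V_x^+=K(x,x)-k_x^T(K_X+\lambda I)^{-1}k_x ,$$

where repeated points are discarded if $\lambda=0$. The subtracted term is the diagonal of a positive operator of rank at most $l$ which is dominated by $K$. So $T^+\ge\sum_{j>l}\mu_j\sim l^{1-a}/(a-1)$.

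For the upper bound we may increase $\lambda$ slightly and assume that it is positive. Put $D(X)=\det(K_X+\lambda I)$ and $Z_n=\frac1{n!}\int_{\Omega^n}D$. Expanding in principal minors and using Fredholm's formula gives

$$\sum_nZ_nz^n=e^{\lambda z}\prod_j(1+z\mu_j).$$

Choose $n$ with probability proportional to $Z_nz^n$, and then $X\in\Omega^n$ with density proportional to $D(X)$. The number $n$ is distributed as a sum of independent variables: one Poisson with mean $\lambda z$, and Bernoulli variables with means $p_j=z\mu_j/(1+z\mu_j)$.

Since $D(X\cup\{x\})=D(X)(\lambda+V_x^+)$, we get $\mathbb E(\lambda+T^+)=\mathbb E n/z$, that is, $\mathbb ET^+=\sum p_j/z$. As $z\to\infty$,

$$\sum_jp_j\sim z^{1/a}\int_0^\infty\frac{du}{1+u^a}=(b(a)z)^{1/a}.$$

Take $z=((1-\varepsilon)l)^a/b(a)$. By (2), $\mathbb En\sim(1-\varepsilon)l$. The variance of $n$ is at most its mean, so $n\le l$ with probability tending to one. Also $\mathbb ET^+\sim b(a)((1-\varepsilon)l)^{1-a}$. Adding points does not increase $T^+$, so letting $\varepsilon\to0$ finishes the proof. ∎

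The function $b$ is decreasing, because $\log(x/\sin x)$ is an even power series with positive coefficients. Thus $b(a)\le\pi^2/4$ whenever $m\ge d$, in every dimension.

## 3 The Periodic Case

### 3.1 Some Notions of Lattices

An *$N$-pattern* is a union $P$ of $N$ distinct cosets $\Lambda+y_j$ of a lattice $\Lambda$ of covolume $N$. It has one point per unit volume. The dual lattice $\Lambda^*$ has covolume $1/N$. Integrals over $\theta$ are taken over $\mathbb R^d/\Lambda^*$ with Lebesgue measure.

For $\theta\notin\Lambda^*$, list the points of $\theta+\Lambda^*$ as $\xi_1,\xi_2,\dots$ in order of increasing length. Put $g_i=g(\xi_i)$, and let $n_r(\theta)$ be the number of these points with $|\xi_i|<r$. Let $\nu$ be the measure on $(0,\infty)$ with $\nu(r,\infty)=g(r)$, and define

$$w=\int\sum_{i>N}g_i\,d\theta=\iint(n_r-N)_+\,d\theta\,d\nu(r).\tag{3}$$

For $N=1$, $w$ is the integral of $g$ over the complement of the Voronoi cell of $\Lambda^*$.

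Consider independent centered complex random variables $c_k$, $k\in\Lambda^*$, with variances $g(\theta+k)$. Let $e(\theta)$ be the least total mean square error of a linear estimate of the sequence $(c_k)$ from the $N$ sums $\sum_kc_ke^{2\pi ik\cdot y_j}$.

We will use the following classical facts.

**Mean value theorems** [23, 22]: *Let a lattice of covolume $1/N$ be drawn from the invariant probability measure. If $d\ge2$, the expected sum of a nonnegative function over its nonzero vectors is $N$ times the integral of the function. If $d\ge3$, the same holds for linearly independent ordered pairs, with the factor $N^2$.*

Since nonzero vectors come in pairs $\pm k$, the event

$$\mathcal A=\{u(k)\ge1/N\text{ for all nonzero lattice vectors }k\}\tag{4}$$

has probability at least $1/2$.

### 3.2 The Variance of a Pattern

Sampling with the pattern $P$ means using $X_L=\Omega\cap L^{-1}P$, which has $l\sim L^d$ points.

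**Lemma 2** *Under (2), $l^{a-1}T(X_L)$ tends to $v(P):=\int e(\theta)\,d\theta$. Moreover $v(P)\ge w$, and $v(P)\le2w$ if $N=1$.*

*Proof.* By scaling, $L^{2m-d}T(X_L)$ is the mean over $L\Omega$ of

$$W_L(x)=\sup_F\frac{F(x)^2}{s^{-1}\sum_{p\in P\cap L\Omega}F(p)^2+S_{L\Omega}(F)},\qquad s=\lambda L^{2m-d}\to0 .$$

Every axis-parallel cube $Q$ of a fixed, large enough side contains a translate, lying in $P$, of one finite set that determines polynomials of degree less than $m$. The Sobolev and Poincaré inequalities therefore give

$$\sup_QF^2\le C_{P,m}\Big(\sum_{P\cap Q}F^2+S_Q(F)\Big).\tag{5}$$

So the $W_L$ are uniformly bounded for large $L$. Summing (5) over a tiling shows also that a function which vanishes on $P$ and has finite $S_{\mathbb R^d}$ lies in $H^m(\mathbb R^d)$. Let $H_P$ be the space of these functions, and put

$$W(x)=\sup_{F\in H_P}F(x)^2/S_{\mathbb R^d}(F).$$

This function is continuous and $\Lambda$-periodic. Restriction gives $W_L\ge W$.

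Conversely, take points $x_L$ whose distance from the boundary of $L\Omega$ tends to infinity. After translating by elements of $\Lambda$ and passing to a subsequence, $x_L\to x$. By (5), nearly extremal functions with denominator one are bounded in $H^m_{\rm loc}$. A subsequence converges weakly and locally uniformly to some $F\in H_P$ with $S_{\mathbb R^d}(F)\le1$. Hence $W_L(x_L)-W(x_L)\to0$. It follows that the mean of $W_L$ tends to the mean of $W$.

To compute the latter, complexify $H_P$ and put $c_k(\theta)=\hat F(\theta+k)$. Then

$$F(x)=\int e^{2\pi i\theta\cdot x}\sum_kc_k(\theta)e^{2\pi ik\cdot x}\,d\theta,\qquad S_{\mathbb R^d}(F)=\int\sum_k\frac{|c_k(\theta)|^2}{g(\theta+k)}\,d\theta .$$

The function $F$ vanishes on $P$ exactly when $\sum_kc_k(\theta)e^{2\pi ik\cdot y_j}=0$ for all $j$ and almost all $\theta$. Every such family with finite $S_{\mathbb R^d}$ comes from an element of $H_P$, because one constraint bounds the coefficient at $\xi_1$ by the others.

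So $W(x)$ is the integral over $\theta$ of the squared norm of the functional $c\mapsto\sum c_ke^{2\pi ik\cdot x}$ on the constrained space. By Parseval's identity, the mean over $x$ of this squared norm is

$$\operatorname{tr}G^{1/2}(I-\Pi)G^{1/2}.$$

Here $G=\operatorname{diag}(g(\theta+k))$, and $\Pi$ is the orthogonal projection on the span of the $N$ vectors $G^{1/2}(e^{-2\pi ik\cdot y_j})_k$. This trace is the least squares error $e(\theta)$.

Since $\Pi$ has rank at most $N$, we have $e(\theta)\ge\sum_{i>N}g_i$. For the upper bound, use one observed sum to estimate the coefficient at $\xi_1$, and estimate the others by zero. The error is $2\sum_{i\ge2}g_i$. ∎

**Theorem 3.1** *Under (2), the limit $v_{\rm opt}=\lim l^{a-1}T_l$ exists and equals the infimum of $v(P)$ over all $N$ and all $N$-patterns. It satisfies $1/(a-1)\le v_{\rm opt}\le b(a)$.*

*Proof.* Lemma 2 gives $\limsup l^{a-1}T_l\le v(P)$ for every pattern. Conversely, given $l$ points $X$, put $L=l^{1/d}$ and $P=LX+L\mathbb Z^d$, adding cosets if some coincide. Restricting functions of $H_P$ to $L\Omega$ shows that $v(P)\le l^{a-1}T(X)$. The bounds are those of Lemma 1. ∎

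Periodic patterns therefore come arbitrarily close to the optimum. The question is how many points their cell must contain.

## 4 The Case of a Single Lattice

In this section $N=1$.

### 4.1 The Variance as a Zeta Function

The complement of the Voronoi cell is the union of the half-spaces

$$H_k=\{\xi:\xi\cdot k>|k|^2/2\},\qquad 0\ne k\in\Lambda^* .$$

So $w$ is at most $U=\sum_{k\ne0}\int_{H_k}g$. The half-spaces overlap heavily, and $U$ is infinite for $m\le d$. The next theorem shows that as soon as $U$ is finite, it is nearly correct for every lattice. The proof uses Blichfeldt's device [4] of expanding $|\sum\xi_i|^2\ge0$. Asymptotic tightness of union bounds for binary codes is studied in [1].

**Theorem 4.1** *If $m>d$, then for every lattice $\Lambda$ of covolume one,*

$$\frac{m-d}{m+1}\,U\le v(\Lambda)\le2U .$$

*Moreover $U=B\zeta/(a-1)$, where*

$$\zeta=\sum_{0\ne k\in\Lambda^*}u(k)^{1-a},\qquad B=\prod_{j=d}^{m-1}\Big(4-\frac{2(d-1)}j\Big)\in[2^{m-d},4^{m-d}].$$

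*Proof.* The integral of $g$ over a hyperplane at distance $t$ from the origin is $R^{2m}A_mt^{d-1-2m}$, where

$$A_m=\pi^{(d-1)/2}\,\Gamma\big(m-\tfrac{d-1}2\big)/\Gamma(m).$$

Hence

$$\int_{H_k}g=\frac{|k|}{2(2m-d)}\int_{\partial H_k}g=\frac{2^{2m-d}R^dA_m}{2m-d}\,u(k)^{1-a}.\tag{6}$$

The duplication formula gives $2^dR^dA_d=d$, and $A_{j+1}/A_j=1-\frac{d-1}{2j}$. This proves the formula for $U$. The series $\zeta$ converges because $a>2$. The upper bound follows from $v\le2w\le2U$.

For the lower bound fix $\theta$ and $r$. If $n_r\ge2$, then $|\sum_{i\le n_r}\xi_i|^2\ge0$ gives

$$-\frac2{r^2}\sum_{i<j\le n_r}\xi_i\cdot\xi_j\le n_r\le2(n_r-1).$$

If $n_r\le1$ the sum is empty. So in all cases

$$(n_r-1)_+\ge-r^{-2}\sum_{i<j\le n_r}\xi_i\cdot\xi_j .$$

Integrate with respect to $\nu$ and $\theta$, using $\int_t^\infty r^{-2}d\nu(r)=\frac m{m+1}g(t)/t^2$. Write each pair as $\xi_j=\xi$ and $\xi_i=\xi-k$. Up to a null set, the condition $i<j$ means $\xi\in H_k$. We obtain

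$$w\ge\frac m{m+1}\sum_{k\ne0}\int_{H_k}g(\xi)\Big(\frac{\xi\cdot k}{|\xi|^2}-1\Big)d\xi .$$

The rearrangement is justified because the bracket has modulus at most one on $H_k$ and $U<\infty$.

Now $g(\xi)\,\xi\cdot k/|\xi|^2=-k\cdot\nabla g/(2m)$. By the divergence theorem and (6),

$$\int_{H_k}g(\xi)\frac{\xi\cdot k}{|\xi|^2}\,d\xi=\frac{|k|}{2m}\int_{\partial H_k}g=\frac{2m-d}m\int_{H_k}g .$$

Therefore

$$v\ge w\ge\frac m{m+1}\Big(\frac{2m-d}m-1\Big)U=\frac{m-d}{m+1}\,U.\qquad∎$$

The proof explains the threshold. A lattice cannot tell apart two frequencies that differ by a dual vector. When $m>d$, the pairs that contribute to the error have a negative inner product on average. Only a small family of vectors can have markedly negative inner products on average, so these errors cannot overlap much.

Let $\Delta_d$ be the density of the densest lattice packing of balls. It is less than one for $d\ge2$. The shortest vectors $\pm k$ of $\Lambda^*$ satisfy $u(k)\le2^d\Delta_d$, so

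$$v(\Lambda)\ge\frac{m-d}{m+1}\cdot\frac{2B}{a-1}\,(2^d\Delta_d)^{1-a}\ge c_d\,m^{-(d+1)/2}\Delta_d^{1-a}\qquad(m>d).\tag{7}$$

The last step uses $B\ge c_d4^mm^{-(d-1)/2}$.

### 4.2 The Threshold

In high dimension two short vectors are not enough. Many are needed, at a length below $\sqrt2R$ by a fixed factor. The next lemma finds them with the eigenfunction behind Levenshtein's packing bound (see [8]), used in the manner of [17]. Related bounds for zeta functions appear in [10].

**Lemma 3** *There are absolute constants $d_0$ and $c>0$ such that for $d\ge d_0$, every lattice $\Lambda^*$ of covolume one satisfies*

$$\sum_{k\in\Lambda^*,\ 0<|k|\le1.4R}\frac1{u(k)}\ge c\,d .$$

*Proof.* Let $f_t\ge0$ be the first Dirichlet eigenfunction of the ball of radius $t$, extended by zero, with $\int f_t^2=1$. Its eigenvalue is $(j/t)^2$, where $j$ is the first positive zero of $J_{d/2-1}$. Its outward normal derivative is negative, so $-\nabla^2f_t\le(j/t)^2f_t$ weakly on $\mathbb R^d$.

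The periodization $F=\sum_{x\in\Lambda}f_t(\cdot+x)$ satisfies the same inequality. Testing it against $F\ge0$ gives

$$\sum_{k\in\Lambda^*}|k|^2\hat f_t(k)^2\le\Big(\frac j{2\pi t}\Big)^2\sum_{k\in\Lambda^*}\hat f_t(k)^2 .$$

Since $f_t\ge0$, we have $\sum\hat f_t(k)^2=\int_{\mathbb R^d/\Lambda}F^2\ge1$. By Cauchy–Schwarz, $\hat f_t(0)^2\le u(t)$. Markov's inequality now yields

$$\sum_{0<|k|\le1.4R}\hat f_t(k)^2\ge1-\Big(\frac j{2\pi t\cdot1.4R}\Big)^2-u(t).\tag{8}$$

As $d\to\infty$ we have $j\sim d/2$ [24] and $R^2\sim d/(2\pi e)$. So $j/(2\pi R^2)\to e/2<1.36$, while $0.98\cdot1.4=1.372$. For large $d$ and $0.98R\le t\le0.99R$, the right side of (8) therefore exceeds a positive absolute constant.

Integrate (8) over this range against $dt/t$. Since $\hat f_t(k)^2=t^d\hat f_1(tk)^2$, and $\hat f_1$ is radial with norm one,

$$\int_0^\infty\hat f_t(k)^2\,\frac{dt}t=\frac1{d\,u(k)} .$$

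The lemma follows. ∎

**Theorem 4.2** *There are absolute constants $c>0$ and $\kappa>1$ such that for all integers $d\ge2$ and $m>d/2$:*

*(i) if $m<d$, then $\rho(d,m)\le d/(d-m)$;*

*(ii) if $m=d$, then $\rho(d,m)\le3d+2$;*

*(iii) if $m>d$, then $c\kappa^{m-d}\le\rho(d,m)\le\frac{2d}{m-d}4^{m-d}$.*

*Proof.* We begin with the lower bound. As $v_{\rm opt}\le\pi^2/4$ for $m>d$, it is enough to bound $v(\Lambda)$. Let $d\ge d_0$. For $|k|\le1.4R$ we have $u(k)^{2-a}\ge1.96^{-(m-d)}$, so Lemma 3 gives $\zeta\ge c\,d\,1.96^{-(m-d)}$. By Theorem 4.1,

$$v(\Lambda)\ge c\,\frac{(m-d)\,d^2}{(m+1)(2m-d)}\Big(\frac2{1.96}\Big)^{m-d}\ge\frac{c'}{m-d}\,1.02^{m-d}\ge c''\,1.01^{m-d}.$$

For each of the finitely many $d$ with $2\le d<d_0$, inequality (7) gives exponential growth in $m$. Decreasing $c$ and $\kappa$ covers these cases.

For the upper bounds choose $\Lambda^*$ at random, and use $v\le2w$ and $v_{\rm opt}\ge1/(a-1)$. A point $\xi$ lies outside the Voronoi cell only if the open ball of radius $|\xi|$ about $\xi$ contains a nonzero lattice vector. This has probability at most $\min\{1,u(\xi)\}$. If $a<2$, then

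$$\mathbb Ew\le\int_0^\infty\min\{1,u\}\,u^{-a}du=\frac1{(2-a)(a-1)} .$$

So $\rho\le2/(2-a)$, which is (i).

If $a=2$, condition on the event $\mathcal A$ of (4). The Voronoi cell then contains the ball $u<2^{-d}$, so

$$\mathbb E(w\mid\mathcal A)\le1+2\int_{2^{-d}}^1\frac{du}u=1+2d\log2 .$$

This gives (ii).

If $a>2$, then $\mathbb E(\zeta\mid\mathcal A)\le2\int_1^\infty u^{1-a}du=d/(m-d)$. Theorem 4.1 gives the upper bound in (iii). ∎

## 5 Fixed Dimension and the 2-D Case

**Theorem 5.1** *For fixed $d\ge2$,*

$$\lim_{m\to\infty}\rho(d,m)^{1/(a-1)}=1/\Delta_d .$$

*In the plane, $\rho(2,m)>1.1$ for all $m\ge75$.*

*Proof.* Let $\Lambda^*$ be a densest lattice packing. Its Voronoi cell contains the ball $u<\Delta_d$, so $w\le\Delta_d^{1-a}/(a-1)$ and

$$\rho(d,m)\le2\Delta_d^{1-a}.\tag{9}$$

Together with (7) and $v_{\rm opt}\le\pi^2/4$, this proves the limit.

In the plane $\Delta_2=\pi/\sqrt{12}$, $a=m$, and

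$$B=4^{m-2}\,\frac{2\Gamma(m-\frac12)}{\sqrt\pi\,\Gamma(m)}\ge\frac{2\cdot4^{m-2}}{\sqrt{\pi m}} .$$

The first inequality of (7) becomes

$$v(\Lambda)\ge\frac{m-2}{m+1}\cdot\frac{(\sqrt{12}/\pi)^{m-1}}{(m-1)\sqrt{\pi m}} .$$

The right side exceeds $1.16$ at $m=75$ and increases from there on. On the other hand, $v_{\rm opt}\le b(75)<1.03$. ∎

For very smooth surfaces, then, the best planar lattice needs about 10% more samples than necessary, and its variance exceeds the optimum by a factor exponential in $m$. Nothing similar happens for curves: (9) holds also for $d=1$, where $\Delta_1=1$.

## 6 Interleaved Lattices

In this section $\langle\cdot\rangle$ denotes the mean over $\theta$, so that $\langle n_r\rangle=Nu(r)$.

### 6.1 The Size of a Good Cell

Put $\gamma_d=\frac{d+1}{2d}$ if $d\not\equiv1\pmod 4$, and $\gamma_d=\frac{d+3}{2d}$ otherwise. The next lemma is a bound on multiple lattice packings of the kind proved by Bolle [6].

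**Lemma 4** *Let $d\ge2$, let $\Lambda^*$ have covolume $1/N$, and let $r_0$ be the least radius of a closed ball containing $N+1$ of its points. Then $u(r_0)\le1-c_dN^{-\gamma_d}$.*

*Proof.* Write $u_0=u(r_0)$. The function $N-n_{r_0}$ is nonnegative with mean $N(1-u_0)$. In particular $u_0\le1$, and we may assume $u_0\ge1/2$. The Fourier coefficients of a nonnegative function are bounded by its mean, so

$$1-u_0\ge c_d\,t^{-d/2}|J_{d/2}(t)|\qquad\text{for }t=2\pi r_0|x|,\quad 0\ne x\in\Lambda .\tag{10}$$

By Minkowski's theorem $\Lambda$ has a nonzero vector of length at most $2RN^{1/d}$. For any large constant $C_d$, some multiple $x$ of it has $C_dN^{1/d}\le t\le2C_dN^{1/d}$.

Hankel's expansion [24] gives

$$\sqrt{\pi t/2}\,J_{d/2}(t)=\sin\varphi(t)+O_d(t^{-2}),\qquad\varphi(t)=t-\frac{(d-1)\pi}4+\frac{d^2-1}{8t}.$$

Moreover,

$$|\sin\varphi(2t)|+2|\sin\varphi(t)|\ge|\sin(\varphi(2t)-2\varphi(t))|=\Big|\sin\Big(\frac{(d-1)\pi}4-\frac{3(d^2-1)}{16t}\Big)\Big| .$$

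For large $t$ this is at least $c_d$ if $d\not\equiv1\pmod 4$, and at least $c_d/t$ otherwise. Applying (10) to $x$ and $2x$ proves the lemma. ∎

**Theorem 6.1** *If $m>d\ge2$, every $N$-pattern satisfies*

$$v(P)\ge e^{-2}m^{-d}\exp(c_d\,m\,N^{-\gamma_d}).$$

*Consequently $v(P)\le2v_{\rm opt}$ requires $N\ge c'_d(m/\log m)^{1/\gamma_d}$.*

*Proof.* Let $Y\subset\Lambda^*$ consist of $N+1$ points within distance $r_0$ of a point $z$, and put $r=(1+1/m)r_0$. Let

$$Q_\theta=\{k\in\Lambda^*:|\theta+k+z|<r_0/m\}.$$

All points of $\theta+Y+Q_\theta$ have length less than $r$. If $Q_\theta$ is nonempty, there are at least $N+|Q_\theta|$ of them. Hence

$$\int(n_r-N)_+\,d\theta\ge\int|Q_\theta|\,d\theta=u(r_0)\,m^{-d}.$$

By (3), $w\ge g(r)u(r_0)m^{-d}\ge e^{-2}m^{-d}u(r_0)^{1-a}$. Now apply Lemma 4 and $a-1\ge m/d$. The consequence follows from $v_{\rm opt}\le\pi^2/4$. ∎

In the plane, a pattern within a factor two of the optimum must therefore have at least $c(m/\log m)^{4/3}$ points in its cell.

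### 6.2 The Threshold for $N$ Cosets

The next bound is uniform in the dimension. The use of Ramsey's theorem for multiple packings goes back to Blinovsky [5].

**Theorem 6.2** *For every $N\ge1$ and $\varepsilon>0$ there are $c>0$ and $\kappa>1$, depending only on $N$ and $\varepsilon$, with the following property. If $d\ge2$ and $2m/d\ge N+1+\varepsilon$, then every $N$-pattern has $v(P)\ge c\kappa^mv_{\rm opt}$.*

*Proof.* By Theorem 6.1 we may assume that $d$ is large in terms of $N$ and $\varepsilon$. Since $v_{\rm opt}\le\pi^2/4$, it suffices to bound $w$.

Put $q=N+1$. Choose $\eta>0$ with $(q+\varepsilon)(1/q-\eta)>1$. Then choose $\delta>0$ so small that

$$t=(1-2\delta/q+2\delta\eta+\delta^2)^{1/2}$$

satisfies $t^{q+\varepsilon}<1-\delta$. As $d\le2m/(q+\varepsilon)$, there is $\kappa_1>1$, depending only on $N$ and $\varepsilon$, with $(1-\delta)^dt^{-2m}\ge\kappa_1^m$.

Call a set of $q$ vectors of length less than $r$ *good* if all its pairwise inner products are at least $-\eta r^2$. A family of such vectors whose pairwise inner products are all below $-\eta r^2$ has at most $1+1/\eta$ members, since the square of its sum is nonnegative. By Ramsey's theorem there is $n_0>q$, depending only on $q$ and $\eta$, such that any $n_0$ vectors contain a good set. Put $C_0=\binom{n_0}q$. By averaging, at least a fraction $1/C_0$ of the $q$-subsets of any $n\ge n_0$ vectors are good.

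Define

$$E(r)=\Big\langle\binom{n_r}q\Big\rangle,\qquad E_0(r)=\Big\langle\binom{n_r}q\mathbf 1_{n_r\ge n_0}\Big\rangle,\qquad\Psi=\sup_rE(r)g(r).$$

The supremum is finite, because $E$ vanishes for small $r$, grows like $u(r)^q$, and $a>q$. Unfolding the mean gives

$$E(r)=N\sum_Y\operatorname{vol}\{\xi:|\xi+y|<r\text{ for all }y\in Y\},$$

where $Y$ runs over the $q$-subsets of $\Lambda^*$ modulo translation.

For fixed $Y$, move the set $\xi+Y$ by $-\delta\bar p$, where $\bar p$ is its centroid. This is an injective affine map of $\xi$ with Jacobian $(1-\delta)^d$. If the set is good, each of its points $p$ satisfies $p\cdot\bar p\ge|p|^2/q-\eta r^2$. Hence

$$|p-\delta\bar p|^2\le(1-2\delta/q)|p|^2+(2\delta\eta+\delta^2)r^2<t^2r^2 .$$

It follows that $E(tr)\ge(1-\delta)^dE_0(r)/C_0$, and so

$$E_0(r)g(r)\le C_0\kappa_1^{-m}\Psi\qquad\text{for all }r.\tag{11}$$

We use (11) twice. First take $r$ with $\langle n_r\rangle=2n_0$. Then $E_0(r)\ge\langle n_r\mathbf 1_{n_r\ge n_0}\rangle\ge1$, and $g(r)\ge(2n_0)^{-2m/d}\ge\kappa_1^{-m/2}$ for large $d$. Thus $\Psi\ge\kappa_1^{m/2}/C_0$.

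Next take $r$ with $E(r)g(r)\ge3\Psi/4$. For large $d$, (11) gives $E_0(r)g(r)\le\Psi/4$. Since $E-E_0\le C_0\langle\mathbf 1_{n_r\ge q}\rangle$, equation (3) yields

$$w\ge\frac{g(r)}N\langle\mathbf 1_{n_r\ge q}\rangle\ge\frac\Psi{2NC_0}\ge\frac{\kappa_1^{m/2}}{2NC_0^2}.\qquad∎$$

For $N=1$ the value $N+1$ is sharp by Theorem 4.2. It is also sharp for $N=2$.

**Theorem 6.3** *If $d\ge2$ and $1<a<3$, some 2-pattern has $v(P)\le\frac C{3-a}\,v_{\rm opt}$.*

*Proof.* A lattice is a union of two cosets of a sublattice. So Theorem 4.2 covers $a<3/2$, and also $d=2$, where $m=2$. Assume $d\ge3$ and $a\ge3/2$. Since $v_{\rm opt}\ge1/2$, it suffices to find $P$ with $v(P)\le C/(3-a)$.

Choose $\Lambda^*$ at random with covolume $1/2$, conditioned on $\mathcal A$. Let $P=\Lambda\cup(\Lambda+y)$ with $y$ uniform modulo $\Lambda$. Write $u_i=u(\xi_i)$, $\tau=\sum_{i\ge3}g_i$ and $z_i=e^{2\pi i(\xi_i-\theta)\cdot y}$.

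The estimate used in Lemma 2 gives $e(\theta)\le2g_2+2\tau$. If $u_2\ge1/2$, this is at most $2\sum_{u_i\ge1/2}g_i$, whose integral over $\theta$ is at most $C$. It remains to treat $u_2<1/2$.

A second estimate solves the two observed sums for the first two coefficients, as if the others were zero. Its error is at most $\tau+8\tau/|z_1-z_2|^2$. Here $z_1/z_2=e^{2\pi i\phi}$ with $\phi$ uniform on $[-\frac12,\frac12]$, and $|z_1-z_2|\ge4|\phi|$. Taking the better of the two estimates,

$$\mathbb E_y\,e(\theta)\le2\tau+\int_{\mathbb R}\min\Big\{2g_2,\frac\tau{2\phi^2}\Big\}d\phi=2\tau+4\sqrt{g_2\tau}.$$

Let $\psi(u)=\min\{u^{-a/2},u^{-a}\}\le u^{-3/2}$. Since $g_2>1$, we have $g_i\le\sqrt{g_2}\,\psi(u_i)$ for $i\ge3$. Also $\sqrt\tau\le1+\sum_{i\ge3}\psi(u_i)$. Therefore

$$\mathbb E_y\,e(\theta)\le6\,u_2^{-a/2}\Big(1+\sum_{i\ge3}\psi(u_i)\Big).$$

On $\mathcal A$, the points on the line through $\xi_1$ and $\xi_2$ are at least $R'=2^{-1/d}R$ apart. So at most $2j$ of them have length less than $jR'$, and together they contribute at most $2^{a+1}\sum_{j\ge1}j^{-2m}\le C$ to the last sum.

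Every other term comes from an affinely independent triple. By the mean value theorems, for uniform $\theta$ the distinct ordered pairs and the affinely independent ordered triples in $\theta+\Lambda^*$ have constant intensities $4$ and $8$. Conditioning on $\mathcal A$ costs at most a factor of two. The expected contribution of the case $u_2<1/2$ is thus at most

$$C\int_0^{1/2}u^{1-a/2}\Big(1+\int_u^\infty\psi\Big)du\le C'\int_0^1u^{(1-a)/2}du=\frac{2C'}{3-a}.\qquad∎$$

So for a fixed ratio $m/d$ strictly between $1$ and $3/2$, every lattice is exponentially worse than the optimum as $d$ grows, while two interleaved copies of a suitable lattice are within a constant factor of it.

## 7 Open Questions

These results do not decide whether the hexagonal lattice is exactly optimal for the thin plate. That case, $m=d=2$, lies on the threshold, and (9) shows only that its loss is below $2.21$. The order $75$ in Theorem 5.1 comes from a comparison with random points and is unlikely to be the smallest possible. We also do not know whether the threshold $2m/d=N+1$ is sharp for $N\ge3$. Finally, all the results assume (2), and no claim is made for noisier data.
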